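\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[margin=0.89in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\detp}{\operatorname{det}_+}
\newcommand{\cI}{\mathcal I}
\newcommand{\cT}{\mathcal T}
\newcommand{\cE}{\mathcal E}
\title{\textbf{A Sharp Threshold for the Expected Number of Local Empirical Fr\'echet Means of Gaussian Planar Configurations}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
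We prove three results on the number $N$ of local empirical Fr\'echet means in planar size-and-shape space. The data are $n$ independent centered complex Gaussian vectors in $\C^{m+1}$ with covariance $I+\theta pp^*$, taken modulo rotation. Here $|p|=1$, $\theta>0$ is fixed, $m\to\infty$, and $n$ is at most polynomial in $m$. Put $n_*=2m\log m/(\pi\theta^2)$. First, if $\liminf n/n_*>1$, then $\E N\to1$. Hence, with probability tending to one, the global mean is the \textit{only} local mean, and any selection of local means satisfies a CLT in the shape directions. Second, if $n/n_*\to\gamma\in(0,1)$, then $\log\E N=m^{1-\gamma+o(1)}$, so the threshold is sharp for the \textit{expected} number. Third, in the real analogue, where the cut-locus correction is nonzero, $\E N\ge(1-o(1))(1+1/\theta)^m$ whenever $n/m\to\infty$. The main tools are an exact recursion in the sample size and the log-concavity of a Kac--Rice measure.
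\end{abstract}

\section{Setting, main theorem and notation}
Let $M=\C^{m+1}/U(1)$ be the size-and-shape space of $m+2$ labelled planar landmarks \cite{DM16}. It is the cone over $\mathbb{CP}^m$, with distance
\[
\rho^2([x],[y])=\min_\varphi|x-e^{i\varphi}y|^2=|x|^2+|y|^2-2|\langle x,y\rangle|.
\]
For $x\ne0$, the cut locus $\{[y]:\langle x,y\rangle=0\}$ has codimension two. Let $\zeta_1,\zeta_2,\ldots$ be independent with density $\pi^{-m-1}e^{-|\zeta|^2}$. Fix a unit vector $p$ and $\theta>0$, and put $\xi_j=\Sigma^{1/2}\zeta_j$, where $\Sigma=I+\theta pp^*$. In law, $\xi_j$ is a randomly rotated and rescaled copy of $p$ plus white noise. With $\mu$ the law of $[\xi_1]$, write
\[
F_\mu(x)=\E\rho^2([x],[\xi_1])=|x|^2-\sqrt\pi\,|\Sigma^{1/2}x|+\tr\Sigma,\qquad
F_n(x)=\frac1n\sum_{j=1}^n\rho^2([x],[\xi_j]).
\]
The only local minimizer of $F_\mu$ on $M$ is $[x_0]$, where $x_0=\frac12\sqrt{\pi(1+\theta)}\,p$. Minimizing $F_n$ is generalized Procrustes analysis. We denote by $N\ge1$ the number of local minimizers of $F_n$ on \textit{all of} $M$.

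The cut-locus-corrected CLT of \cite{HLW24} treats global empirical minimizers on a compact manifold. Pal \cite{Pal26} extends it to the best empirical minimizer in a small ball about a local population mean. A descent algorithm only finds \textit{some} local minimizer, so one would like to know how large the sample must be for these notions to coincide.

\begin{theorem}\label{thm}
Fix $\theta>0$, let $m\to\infty$ with $\log n=O(\log m)$, and put $n_*=\dfrac{2m\log m}{\pi\theta^2}$.
\begin{enumerate}[label=\textup{(\roman*)},itemsep=1pt]
\item If $\liminf n/n_*>1$, then $\E N\to1$. In particular $\Pr(N=1)\to1$.
\item If $n/n_*\to\gamma\in(0,1)$, then $\log\E N=m^{1-\gamma+o(1)}$.
\end{enumerate}
\end{theorem}

The classical uniqueness theorems \cite{Ken90,Afs11} need the data to lie in a small ball, whereas our $\mu$ has full support. Certificates of global optimality for quotients by finite groups are given in \cite{MNW26}, and spurious minima of relaxed Procrustes problems are excluded at high signal-to-noise ratio in \cite{Lin23}. For \textit{smooth} losses, \cite{MBM18} matches empirical and population critical points, and \cite{MBB20,AMS25,MS26} use the Kac--Rice formula to study their number on the scale $e^{cm}$ when $n/m$ converges. Our loss is singular on the cut locus, and the transition in Theorem~\ref{thm} occurs with $n/m\to\infty$ and $\E N=e^{o(m)}$.

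The closest precedent for the mechanism is in physics. The zero-temperature de Almeida--Thouless criterion for vector spin glasses involves the inverse square of a cavity field, whose mean diverges for two-component spins \cite{SY10,SYM16,FNPR21}. The dichotomy in Section~\ref{sec:transition} is a rigorous finite-size version of that criterion.

We now fix notation. Write $u\cdot v=\operatorname{Re}\langle u,v\rangle$ and $\kappa=\theta/(1+\theta)$. In the variable $w=n\Sigma^{1/2}x$, the function $F_n$ is an increasing affine function of
\[
G(w)=\tfrac12|w|^2-\tfrac\kappa2|\langle p,w\rangle|^2-\sum_{j\le n}|\langle w,\zeta_j\rangle|.
\]
Given $w=\lambda e$ with $\lambda>0$, $|e|=1$, and $k\le n$ observations, we use the following coordinates.
\begin{center}\small
\begin{tabular}{@{}ll@{}}\toprule
Symbol & Meaning\\\midrule
$y_j=r_je+g_j$, $r_j>0$, $\langle e,g_j\rangle=0$ & $\zeta_j$ rotated into optimal position\\
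$S=\sum_{j\le k}y_j=Re+T$ & aligned sum, with $R=\sum r_j$, $T=\sum g_j$\\
$y_0=w-S=te-T$, $B=|y_0|$ & the \textit{anchor} and its length, with $t=\lambda-R$\\
$K=\lambda I-\sum_{j\le k}y_jy_j^{\mathsf T}/r_j$ & Hessian, as a real operator on $\R e\oplus\C^m\simeq\R^{2m+1}$\\
$P_k$ & law of $y_1,\dots,y_k$ for fixed $e$: i.i.d., density $2\pi^{-m}r e^{-|y|^2}$\\\bottomrule
\end{tabular}
\end{center}
Note that $Ke=y_0$. We put $\detp K=\mathbf 1_{K\succ0}\det K$, and $\|\cdot\|$ is the Hilbert--Schmidt norm. In Sections~2--5,
\[
m\to\infty,\quad \tau:=m/n\to0,\quad \log n=O(\log m),\quad \bar R_k:=k\sqrt\pi/2,\quad \bar t:=\theta\bar R_n.
\]
Estimates are uniform in $k\le n$, and $\theta$ may be replaced by a sequence converging to it. Positive constants $c,C$ do not depend on $m,n,k$. \textit{Negligible} means $O(n^{-L})$ for every $L$.

\section{Counting local means through an anchored problem}
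The anchored problem is to minimize $G_{y_0}(w)=\frac12|w|^2-y_0\cdot w-\sum_{j\le k}|\langle w,\zeta_j\rangle|$ over $\C^{m+1}$. Define
\[
d\Pi_k=B^{-2m-1}\detp K\,dt\,dP_k,\quad
\sigma=\frac{tR-|T|^2}{B},\quad \Theta=\frac B\sigma,\quad
\Gamma=\frac{\lambda\,(iT)\cdot K^{-1}(iT)-|T|^2}{B^2}.
\]
Since $K\preceq\lambda I$, we have $\Gamma\ge0$ whenever $K\succ0$.

\begin{proposition}\label{prop:count}
Let $\Phi\ge0$ be a $U(m)$-invariant function of $(t,y_1,\dots,y_k)$ and $\cI\subset(0,\infty)$ an interval. Then, with $k=n$ in the second formula,
\begin{align}
\int_0^\infty\E\sum_{\text{local minimizers of }G_{Bp}}\Phi\;dB&=\int\Phi\,d\Pi_k,\label{eq:anch}\\
\int_\cI\E_{\theta'}\sum_{\text{local minimizers of }F_n}\Phi\;d\theta'&=\int\Phi\,\mathbf 1_{\Theta\in\cI}\,\frac{(1-\Theta\Gamma)_+}{\sigma}\,d\Pi_n.\label{eq:count}
\end{align}
\end{proposition}
\begin{proof}
A local minimizer of $G$ or $G_{y_0}$ has all $\langle w,\zeta_j\rangle\ne0$, since otherwise small second differences in the direction $\zeta_j$ are negative. On this open set $\nabla G_{y_0}=w-S(w)-y_0$, and the Hessian is $H=I-\lambda^{-1}\sum(iy_j)(iy_j)^{\mathsf T}/r_j$. It fixes $e$, and multiplication by $i$ identifies its restriction to the real orthogonal complement of $e$ with $K/\lambda$. Thus $w\mapsto w-S(w)$ has Jacobian $\lambda^{-2m-1}\det K$, while $dw=\lambda^{2m+1}d\lambda\,de$. Sard's theorem, the area formula, polar coordinates for $y_0$ and unitary invariance give \eqref{eq:anch}.

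The derivative of $\nabla G$ with respect to $(r_1,g_1)$ maps onto $(iw)^\perp$. By parametric transversality, almost surely each local minimizer of $G$ has $\langle p,w\rangle\neq0$ and a Hessian with kernel $\R\,iw$. Choose the representative with $\langle p,w\rangle>0$. It is a critical point of $G_{Bp}$ with $B=\kappa\,p\cdot w$. At any critical point of $G_{Bp}$, the number $\langle p,w\rangle=B+\sigma$ is real, so this relation says $\Theta=\theta$.

The Hessian of $G$ is $H-\kappa(pp^{\mathsf T}+(ip)(ip)^{\mathsf T})$. Equivariance gives $H(iw)=iBp$, and $p=(te-T)/B$ gives $p\cdot H^{-1}p=1+\Gamma$. So, if $H\succ0$, the compression of $\kappa H^{-1}$ to the plane spanned by $p,ip$ is $\operatorname{diag}(\kappa(1+\Gamma),1)$. It follows that the Hessian of $G$ is nonnegative with kernel $\R\,iw$ exactly when $H\succ0$ and $\theta\Gamma<1$. Along a branch of nondegenerate local minimizers of $G_{Bp}$ we have $dw/dB=H^{-1}p$, hence $d\sigma/dB=\Gamma$ and $d\Theta/dB=(1-\Theta\Gamma)/\sigma$. The one-dimensional area formula and \eqref{eq:anch} give \eqref{eq:count}.
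\end{proof}

The average over $\theta'$ can be removed. The sample has density $(1-\kappa)^n\exp(\kappa\sum|\langle p,\xi_j\rangle|^2)$ relative to white noise. Hence, for every statistic $N'\ge0$,
\begin{equation}\label{eq:convex}
\kappa\mapsto\log\E_\theta N'-n\log(1-\kappa)\quad\text{is convex.}
\end{equation}
Averaging the midpoint inequality shows that, if $\cI$ is centered at $\theta$ and $|\cI|=o(n^{-1/2})$,
\begin{equation}\label{eq:deav}
\E_\theta N'\le\frac{1+o(1)}{|\cI|}\int_\cI\E_{\theta'}N'\,d\theta'.
\end{equation}

Next we make the anchor Gaussian. Let $\nu_q(B)=2q^{m+1}B^{2m+1}e^{-qB^2}/m!$, a probability density. Fix any $q=(1+o(1))m/\bar t^{\,2}$, so that $nq\asymp q\bar t\asymp\tau$. Put $1/q_k=1/q+n-k$, so that $q_k=(1+o(1))q$. Define numbers $Z_k$ and probability measures $Q_k$, with expectation $\E_k$, by
\begin{equation}\label{eq:Q}
Z_k\,dQ_k=\nu_{q_k}(B)\,d\Pi_k=\frac{2q_k^{m+1}}{m!}\,e^{-q_k|y_0|^2}\detp K\,dt\,dP_k .
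\end{equation}
By \eqref{eq:anch}, $Z_k$ is the expected number of local minimizers of $G_{Bp}$ when $B\sim\nu_{q_k}$. In particular $Z_0=1$ and $Z_k\ge1$.

\begin{lemma}[\textbf{Localization}]\label{lem:loc}
Let $\cI$ shrink to $\theta$. If $\varepsilon=\varepsilon_m\to0$ slowly enough, then
\[
\cT=\bigl\{|t-\bar t|\le\varepsilon n,\ |R-\bar R_k|\le\varepsilon n,\ \bigl||T|^2-km\bigr|\le\varepsilon nm\bigr\}
\]
satisfies $Q_k(\cT^c)\le e^{-\sqrt m}$, and \eqref{eq:count} with $\Phi=\mathbf 1_{\cT^c}$ is at most $e^{-\sqrt m}$.
\end{lemma}
\begin{proof}
It suffices to obtain bounds $e^{-cm}$ for fixed $\varepsilon$. Take constants $\delta_1\ll\delta\ll\varepsilon^2$ and let
\[
\cE=\Bigl\{|R-\bar R_k|\le\delta n,\ \ |T|\le\delta_1n,\ \ \sum y_jy_j^{\mathsf T}/r_j\succeq(\bar R_k-\delta n)I\Bigr\}.
\]
We claim $P_k(\cE^c)\le e^{-cn}$. Only the last condition needs comment. For a unit vector $v$, the mean of $(v\cdot y_j)^2/r_j$ is $\sqrt\pi/2$. Its truncation $\min((v\cdot y_j)^2,L)/\max(r_j,1/L)$ has almost the same mean for large $L$, and is bounded and Lipschitz in $v\cdot y_j$. Apply Hoeffding's inequality on a net of size $e^{O(m)}$, and extend to all $v$ using $\sum y_jy_j^{\mathsf T}\preceq CnI$, which fails with probability at most $e^{-cn}$. For $k=n$ the claim also holds conditionally on any value of $T$ with $|T|\le\delta_1n$. Indeed, conditioning translates all $g_j$ by one vector, of length at most $2\delta_1$ outside probability $e^{-cn}$. On $\cE$ we have $K\preceq(t+2\delta n)I$.

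Consider $Q_k$. The bounds $\detp K\le(t+R)^{2m+1}$, $\E R^{4m+2}\le(Cn)^{4m+2}$ and $Z_k\geq1$ give $Q_k(\cE^c)\le e^{Cm-cn}$. On $\cE$, Stirling's formula and $\log x\le x-1$ bound the density of $Q_k$ relative to $dt\,dP_k$ by $\exp(C\delta m-\frac m2(t/\bar t-1)^2)$. The condition on $|T|^2$ in $\cT$ fails with $P_k$-probability at most $2e^{-c\varepsilon^2m}$. This proves the first assertion.

For the second, the definition of $\Theta$ reads
\begin{equation}\label{eq:quad}
\Theta R=t+(1+\Theta)|T|^2/t .
\end{equation}
So $\Theta\in\cI$ forces $t\le CR$ and $t\le CB^2/R$. As $\detp K\le t\lambda^{2m}$ and $1/\sigma=\Theta/B$, the $t$-integral in \eqref{eq:count} is at most $(CR/|T|)^{2m-1}$. Since $\E|T|^{1-2m}=\sqrt\pi\,n^{1/2-m}/(m-1)!$, conditioning on $T$ and using Cauchy--Schwarz bounds the contribution of $\cE^c$ by $e^{o(n)-cn}$.

On $\cE$, if $t\le|T|$ then $\Gamma\ge\frac12(R/(3\delta n)-1)>1/\Theta$, and the integrand vanishes. If $t>|T|$, then \eqref{eq:quad} gives $t=\bar t+O(\delta n)$, and the integrand relative to $dt\,dP_n$ is at most $e^{C\delta m}$. We conclude as before.
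\end{proof}

We use three standard facts about a probability density $e^{-U}$ on an open convex set, with $U$ smooth and $\nabla^2U\succ0$. One has $\Var f\le\E[\nabla f\cdot(\nabla^2U)^{-1}\nabla f]$ \cite{BL76}. If $f$ is convex, $s\mapsto\Pr(f\le s)$ is log-concave, by Pr\'ekopa's theorem \cite{BL76}. If $\nabla^2U\succeq I$, then $1$-Lipschitz functions are sub-Gaussian about their means with a universal constant \cite{Led01}.

\begin{lemma}[\textbf{Log-concavity}]\label{lem:lc}
$Q_k$ is log-concave in $(t,y_1,\dots,y_k)$. Under it, $\sqrt q\,t$, $R/\sqrt n$ and $|T|/\sqrt n$ are uniformly sub-Gaussian about their means. For smooth bounded $\phi$ and $\eta>0$,
\begin{gather}
\Var\tr\phi(K)\le\E_k\|K\phi'(K)\|^2,\qquad \E_k\tr K^{-1}=2q_k\E_kt,\label{eq:var}\\
\E_k\exp\bigl(\eta\,[\tr(K+\eta)^{-1}-2q_kt]\bigr)\le e^{q_k\eta^2},\qquad \E_k(\tr K^{-1})^{3/2}\le n^C.\label{eq:tail}
\end{gather}
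\end{lemma}
\begin{proof}
The function $(v\cdot y)^2/r$ is convex on $r>0$, so $K$ is matrix-concave. Consequently the potential
\[
U=q_k(t^2+|T|^2)+\sum_j(|y_j|^2-\log r_j)-\log\det K
\]
satisfies, along any line, $\ddot U\ge2q_k\dot t^2+2\sum|\dot y_j|^2+\|K^{-1/2}\dot KK^{-1/2}\|^2$. This gives the concentration. It also gives the variance bound, because $|\tr(\phi'(K)\dot K)|\le\|K\phi'(K)\|\,\|K^{-1/2}\dot KK^{-1/2}\|$.

Given the $y_j$, the density of $t$ is proportional to $e^{-q_kt^2}\detp K$, and $\partial_tK=I$. Integration by parts gives the identity in \eqref{eq:var}. Shifting $t$ by $\eta$ multiplies the density by at least $\exp(\eta[\tr(K+\eta)^{-1}-2q_kt]-q_k\eta^2)$, which gives the exponential bound. Finally, the least eigenvalue is $\ell=t-t_1$, where $t_1\ge0$ depends only on the $y_j$. Its conditional density is $\ell e^{-2q_kt_1\ell-q_k\ell^2}$ times an increasing function. So $\E_k[\ell^{-3/2}\mid y]\le C(1+qt_1)^{3/2}$, and $t_1\le t$.
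\end{proof}

\section{An exact recursion in the sample size}
Sample $(\lambda,y_1,\dots,y_{k-1})$ from $Q_{k-1}$, and let $K,t,y_0$ refer to this configuration. Let $u=u_0e+z$, with $z\cdot e=0$, be an independent $N(0,\frac12I)$ vector in $\R^{2m+1}$. With $\tilde q=q_{k-1}$ and $v=1-\tilde q$, split a new observation off the anchor:
\[
y_k=\tilde qy_0+\sqrt v\,u,\qquad r_k=e\cdot y_k,\qquad h=r_k-y_k\cdot K^{-1}y_k,\qquad X=\tilde qt-u\cdot K^{-1}u .
\]
Below, $\E_{k-1}$ includes the average over $u$. Since $K^{-1}y_0=e$,
\begin{equation}\label{eq:h}
r_k=\tilde qt+\sqrt v\,u_0,\qquad h=\sqrt v\,\bigl((1-2\tilde q)u_0+\sqrt v\,X\bigr).
\end{equation}

\begin{proposition}\label{prop:rec}
For every $\Phi(\lambda,y_1,\dots,y_k)\ge0$,
\begin{equation}\label{eq:cav}
Z_k\,\E_k\Phi=2\sqrt{\pi/v}\;Z_{k-1}\,\E_{k-1}[h_+\Phi].
\end{equation}
Consequently
\begin{equation}\label{eq:rec}
\frac{Z_k}{Z_{k-1}}=1-2\tilde q+\sqrt\pi\,D_{k-1},\qquad D_{k-1}:=\E_{k-1}\bigl(\sqrt v\,|X|-(1-2\tilde q)|u_0|\bigr)_+ .
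\end{equation}
\end{proposition}
\begin{proof}
For $r>0$ we have $r\detp(K-yy^{\mathsf T}/r)=(r-y\cdot K^{-1}y)_+\detp K$, and the right side vanishes for $r\le0$. Moreover $q_k=\tilde q/v$ and $q_k|y_0-y|^2+|y|^2=\tilde q|y_0|^2+|y-\tilde qy_0|^2/v$. Inserting these in \eqref{eq:Q}, with $d\lambda$ in place of $dt$, gives \eqref{eq:cav}.

Now take $\Phi=1$ and symmetrize under $u\mapsto-u$, which preserves $X$. We have $(b+a)_++(b-a)_+=b+|a|+(|b|-|a|)_+$ for real $a,b$. Also $\E|u_0|=\pi^{-1/2}$, and $\E_{k-1}X=0$ by \eqref{eq:var}. This gives \eqref{eq:rec}.
\end{proof}

The increments are governed by the small eigenvalues of $K$. Define
\[
W_\eta(K)=K^{-1}-(K+\eta)^{-1},\qquad b_k(\eta)=\E_k\tr W_\eta,\qquad \Omega_k=b_k(1).
\]

\begin{lemma}\label{lem:D}
For $k<n$ we have $\Omega_k\le C(D_k+q)$. If $\Omega_k\le1$, then $D_k\le C(\Omega_k+q)$, and under $Q_k$, $\sup_{|u_0|\le\log n}|X|=O_P\bigl(\sqrt{\Omega_k+q}\,\log^2n\bigr)$.
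\end{lemma}
\begin{proof}
Let $D$ be the expectation defining $D_k$, taken over $u$ only, and let $A$ be the compression of $K^{-1}$ to $e^\perp$. Given $u_0$, $X$ is a quadratic polynomial in $z$ with variance at least $\frac12\|A\|^2$. Moments of Gaussian polynomials of fixed degree are equivalent, so $\E_z|X|\ge c\|A\|$. Jensen's inequality gives $D\ge c\min(\|A\|^2,1)$. On $\cT$ it also gives $\tr K^{-1}\le C(1+D)$, while $K^{-1}e=(e+K^{-1}T)/t$ gives $\|K^{-1}\|\le2\|A\|+C/n$. Hence, on $\cT$,
\[
\tr W_1\le\min(\|K^{-1}\|^2,\tr K^{-1})\le C(D+q).
\]
The contribution of $\cT^c$ is negligible by \eqref{eq:tail}.

Conversely, put $A_1=(K+1)^{-1}$, $X_0=q_kt-z\cdot A_1z$ and $Y=|e\cdot A_1z|+e\cdot A_1e$. Then
\[
|X|\le u\cdot W_1u+|X_0|+|u_0|(2+|u_0|)Y .
\]
Since $\E_k\|A_1\|^2\le\Omega_k$, we have $\E_kY^2\le C\Omega_k$. By Lemma~\ref{lem:lc}, $q_kt-\frac12\tr A_1$ has mean $\Omega_k/2$ and variance $O(\Omega_k+q)$, so $\E_kX_0^2\le C(\Omega_k+q)$. This proves the last assertion. As $u_0$ is independent of $(X_0,Y)$ and $(a-\frac14)_+\le a^2$,
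\[
D_k\le\tfrac12\Omega_k+\E_k\bigl(|X_0|-\tfrac14|u_0|\bigr)_++\E_k|u_0|\bigl((2+|u_0|)Y-\tfrac14\bigr)_+\le C(\Omega_k+q).\qedhere
\]
\end{proof}

\section{The transition for the anchored problem}\label{sec:transition}
\begin{proposition}\label{prop:Z}
In case \textup{(i)} of Theorem~\ref{thm}, $Z_n=1+O(\tau)$. In case \textup{(ii)}, $\log Z_n=n^{1-\gamma+o(1)}$.
\end{proposition}
\begin{proof}
The definition of $n_*$ enters through
\begin{equation}\label{eq:nq}
nq=(2+o(1))\,\frac{n_*}{n\log m}.
\end{equation}
Below $\alpha>0$ is a small constant, on which $c$ and $C$ may depend.

\medskip\noindent(a) \textbf{A resolvent identity.} Write $W=W_\eta$, $b_k=b_k(\eta)$, and $\Delta=y_k\cdot W(K)y_k$, with $K$ the matrix of the first $k-1$ observations. For $K'=K-y_ky_k^{\mathsf T}/r_k$, the Sherman--Morrison formula gives
\[
\frac{y_k\cdot W(K')y_k}{r_k}=\frac{r_k}{h}-\frac{r_k}{h+\Delta}.
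\]
Expand $\tr(K'W(K'))=\eta\tr(K'+\eta)^{-1}$ using the definition of $K'$. Exchangeability and \eqref{eq:cav} yield
\begin{equation}\label{eq:res}
\E_k[\lambda\tr W]=\eta\,\E_k\tr(K'+\eta)^{-1}+2\sqrt{\frac\pi v}\,\frac{Z_{k-1}}{Z_k}\,k\Lambda_k,\qquad
\Lambda_k=\E_{k-1}\Bigl[\mathbf 1_{h>0}\frac{r_k\Delta}{h+\Delta}\Bigr].
\end{equation}
For $k=0$ the last term is absent. By Lemmas~\ref{lem:loc} and~\ref{lem:lc}, the left side is $(\bar t+\bar R_k+o(n))b_k$ up to a negligible error, and the first term on the right lies in $[0,Cn\eta q]$.

\medskip\noindent(b) \textbf{An upper bound at an intermediate scale.} Put $\delta=n^{-\alpha}\sqrt q$ in case (i), $\delta=n^{-\gamma/2+\alpha}$ in case (ii), and $\eta=n^{-2\alpha}/\delta$. For small $\alpha$, \eqref{eq:nq} gives
\begin{equation}\label{eq:sub}
nq\log(1/\delta)\le1-c,\qquad \eta q\le\delta,\qquad \eta\tau\ge n^\alpha,\qquad 1\le\eta\le q^{-1/2}.
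\end{equation}
(In case (i), use that $(\log n)/n$ decreases, that $nq\log(nq)\to0$, and that $\log n=O(\log m)$.) We show by induction that $b_k\le L\delta$ for a large constant $L$.

Put $a=y_k\cdot(K+\eta)^{-1}y_k$. Then $r_k=h+\Delta+a$, so
\begin{equation}\label{eq:split}
\Lambda_k=\E_{k-1}[\mathbf 1_{h>0}\Delta]+\E_{k-1}\bigl[\mathbf 1_{h>0}\,a\Delta/(h+\Delta)\bigr].
\end{equation}
The integrand of $\Lambda_k$ is at most $\tilde qt+|u_0|$, so we may discard events of negligible probability. We therefore assume $\cT$ and $|u_0|\le\log n$. By \eqref{eq:tail} and $\eta\tau\ge n^\alpha$, we may assume $\tr(K+\eta)^{-1}\le(2+o(1))q\bar t$. The function $z\mapsto|(K+\eta)^{-1/2}z|$ is $\eta^{-1/2}$-Lipschitz, and $y_0\cdot K^{-1}y_0=t$. By Gaussian concentration we may thus assume
\[
a\le(1+o(1))\,q\bar t\qquad\text{for all }|u_0|\le\log n .
\]
On $\cT$ we have $\tr W\ge c\eta q$, because $K\preceq\lambda I$. Also $y_0\cdot Wy_0=\eta\,e\cdot K(K+\eta)^{-1}e\le\eta$. Since $e=(y_0+T)/t$, both $e\cdot We$ and $q^2y_0\cdot Wy_0$ are $o(\tr W)$. Hence
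\[
\Delta\le(1+o(1))\,z\cdot Wz+o(1)(1+u_0^2)\tr W .
\]
As $h>0$ forces $u_0>-2q\bar t$, the first term of \eqref{eq:split} is at most $(\frac14+o(1))b_{k-1}$.

In the second term, the region $u_0>1$ contributes $o(b_{k-1})$. On $|u_0|\le1$, we have $\Delta\le\Delta^*$, where $\Delta^*$ does not depend on $u_0$ and has mean at most $(\frac12+o(1))b_{k-1}$. There $s=h+\Delta=r_k-a$ satisfies $s\le2$ and $\partial s/\partial u_0=1+o(1)$, since $|e\cdot(K+\eta)^{-1}y_k|\le\sqrt{a/\eta}$. The integral over $u_0$ is thus at most
\[
(1+o(1))\frac{q\bar t}{\sqrt\pi}\int_0^2\min\Bigl(1,\frac{\Delta^*}s\Bigr)ds\le(1+o(1))\frac{q\bar t}{\sqrt\pi}\,\Delta^*\Bigl(2+\log\bigl(1+\tfrac1{\Delta^*}\bigr)\Bigr).
\]
The right side is concave and increasing in $\Delta^*$. If $b_{k-1}\le L\delta$, then Jensen's inequality, \eqref{eq:res} and $Z_k\ge(1-2\tilde q)Z_{k-1}$ give
\[
(\bar t+\bar R_k-o(n))\,b_k\le Cn\delta+\bigl(\bar R_k+\bar t\,nq\log(1/\delta)+o(n)\bigr)L\delta ,
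\]
with $C$ independent of $L$. By \eqref{eq:sub}, $b_k\le L\delta$ if $L$ is large. The case $k=0$ follows directly from \eqref{eq:res}.

\medskip\noindent(c) \textbf{From the intermediate scale to scale one.} Let $\ell_i$ be the eigenvalues of $K$ under $Q_k$, and put $\beta=L\delta/\eta\ge q$. Part (b) says $\E_k\sum_i1/(\ell_i(\ell_i+\eta))\le\beta$. Put $\eta'=n^{\alpha/2}\eta$, so that $\eta'\sqrt\beta=O(n^{-\alpha/2})$, and let $f=\tr(K+\eta')^{-1}-2q_kt$.

By Lemma~\ref{lem:lc}, $|\E_kf|=b_k(\eta')\le\eta'\beta$ and $\Var f\le C\beta$. The function $f$ is convex because $K$ is matrix-concave. Its distribution function is therefore log-concave, and passes from below $\frac14$ to above $\frac34$ on $[-C\sqrt\beta,C\sqrt\beta]$. It follows that $Q_k(f<-1/\eta')\le\exp(-cn^{\alpha/2})$. (This treatment of lower tails follows an idea of \cite{PV18}.)

On $\{f\ge-1/\eta'\}$, shifting $t$ by $s\in[0,\eta']$ multiplies the density by
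\[
e^{-2q_kts-q_ks^2}\prod_i(1+s/\ell_i)\ \ge\ (1+s/\ell_j)\,e^{sf-2}\ \ge\ e^{-3}(1+s/\ell_j)\qquad\text{for each }j.
\]
Therefore, for $\psi\ge0$,
\[
\E_k\sum_j\psi(\ell_j)\ge e^{-3}\,\E_k\Bigl[\mathbf 1_{f\ge-1/\eta'}\sum_j(1+s/\ell_j)\,\psi(\ell_j+s)\Bigr].
\]
Take $\psi(\ell)=\mathbf 1_{s<\ell<s+\eta}\,\ell^{-2}/(\ell-s+1)$ and integrate over $s\in[\eta,\eta']$:
\[
2\beta\log(1+\eta)\ \ge\ e^{-3}\log\frac{\eta'}{2\eta}\;\E_k\Bigl[\mathbf 1_{f\ge-1/\eta'}\sum_{\ell_j<\eta}\frac1{\ell_j(\ell_j+1)}\Bigr].
\]
Both logarithms have order $\log n$. Eigenvalues $\ell_j\geq\eta$ contribute at most $2\beta$ to $\Omega_k$, and the event $f<-1/\eta'$ contributes negligibly by \eqref{eq:tail}. So $\Omega_k\le C\beta$. Lemma~\ref{lem:D} and \eqref{eq:rec} give $\log Z_n\le Cn^{1+2\alpha}\delta^2$. This is $O(\tau)$ in case (i) and $O(n^{1-\gamma+4\alpha})$ in case (ii).

\medskip\noindent(d) \textbf{The lower bound in case (ii).} Now put $\omega=n^{-\gamma-3\alpha}$ and $\delta=n^{-\gamma/2-\alpha}$, with $\gamma+3\alpha<1$. Then $q=o(\omega)$ and $\sqrt\omega=n^{-\alpha/2}\delta$. Suppose that $\Omega_{k-1},\Omega_k\le\omega$ for some $k\ge(1-\alpha)n$. We derive a contradiction for large $m$.

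As $\eta$ goes from $1$ to $\infty$, $b_{k-1}(\eta)$ increases continuously from $\Omega_{k-1}$ to $\E_{k-1}\tr K^{-1}\asymp1/\log n$. Choose $\eta$ with $b_{k-1}=\delta$. Apply \eqref{eq:var} to $\phi(\ell)=(\ell+1)^{-1}-(\ell+\eta)^{-1}$, and note that $\|K^{-1}\|^2\le2\tr W_1$ whenever $\tr W_1<\frac12$. Under $Q_j$, for $j=k-1,k$, this gives
\begin{equation}\label{eq:conc}
\tr W=b_j+O_P(\sqrt\omega),\qquad \|W\|\le\|K^{-1}\|=O_P(\sqrt\omega).
\end{equation}
Rank-one interlacing gives $\tr W(K')\le\tr W(K)+\|K'^{-1}\|$. By \eqref{eq:cav}, the law of $(\lambda,y_1,\dots,y_{k-1})$ under $Q_k$ has density at most $C(1+qt)$ relative to $Q_{k-1}$. So $\tr W(K)=\delta+o_P(\delta)$ under $Q_k$ as well, and
\begin{equation}\label{eq:slow}
b_k\le(1+o(1))\,\delta .
\end{equation}

On the other hand, by \eqref{eq:conc} and Lemma~\ref{lem:D}, with probability $1-o(1)$ we have $\cT$, $\Delta=(\frac12+o(1))\delta$ and $X=o(\delta)$, uniformly in $|u_0|\le\log n$. Here we used $q^2y_0\cdot Wy_0\le q^2t=o(\delta)$. By \eqref{eq:h},
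\[
\Lambda_k\ge(1-o(1))\frac\delta2\int_\delta^{\log n}\frac{s+q\bar t}{s+\delta}\,\frac{e^{-s^2}}{\sqrt\pi}\,ds
=(1-o(1))\frac\delta2\Bigl(\frac12+\frac{q\bar t}{\sqrt\pi}\log\frac1\delta\Bigr).
\]
Lemma~\ref{lem:D} also gives $Z_k/Z_{k-1}\to1$. So \eqref{eq:res} implies
\[
(\bar t+\bar R_k)\,b_k\ge(1-o(1))\bigl(\bar R_k+\bar t\,kq\log(1/\delta)\bigr)\delta .
\]
By \eqref{eq:nq}, $kq\log(1/\delta)\ge(1-\alpha)(1+2\alpha/\gamma)-o(1)\ge1+\alpha/2$. This contradicts \eqref{eq:slow}.

Thus at least $\alpha n/3$ indices $k<n$ have $\Omega_k>\omega$, and so $D_k\ge c\omega$. By \eqref{eq:rec}, $\log Z_n\ge cn\omega-Cnq\ge cn^{1-\gamma-3\alpha}$. Since $\alpha$ is arbitrarily small, the proof is complete.
\end{proof}

\begin{remark}[\textbf{On the origin of the logarithm}]
The variable $h$ measures how far an observation is from the cut locus, once its own pull on the mean is removed. In codimension two its density vanishes linearly at $0$. Each dyadic range of $h$ between $\delta$ and $1$ then contributes equally to the second term of \eqref{eq:split}. The transition occurs when the total, $nq\log(1/\delta)$, reaches one at the smallest scale $\delta\approx n^{-1/2}$ present in the sample.
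\end{remark}

\section{Proof of Theorem~\ref{thm} and a CLT for \textit{arbitrary} local means}
We first choose $q$. Let $t^\circ,R^\circ,T^\circ$ be the $Q_n$-means of $t,R,|T|$, and let $B^\circ,\sigma^\circ,\Theta^\circ$ be the values of $B,\sigma,\Theta$ there. For $q=m/(\theta'\bar R_n)^2$ with $\theta'\in[\theta/2,2\theta]$, the number $\Theta^\circ$ is continuous in $\theta'$. By Lemmas~\ref{lem:loc} and~\ref{lem:lc} it equals $\theta'+o(1)$, uniformly. We can therefore take $q=(1+o(1))m/\bar t^{\,2}$ with $\Theta^\circ=\theta$. Differentiation in $(t,R,|T|)$ and Lemma~\ref{lem:lc} show that, on $\cT$,
\begin{equation}\label{eq:V}
|B-B^\circ|\le Vq^{-1/2},\qquad|\sigma-\sigma^\circ|\le V\sqrt n,\qquad|t/B-t^\circ/B^\circ|\le V\sqrt m/n,
\end{equation}
where $\E_ne^{cV^2}\le2$. Recall that $d\Pi_n=Z_n\,dQ_n/\nu_q(B)$.

\medskip\noindent(a) \textbf{Case (i): nonglobal minimizers of the anchored problem.} Let $\cI$ have center $\theta$ and length $\tau^{1/8}n^{-1/2}$. By \eqref{eq:count}, \eqref{eq:deav}, Lemma~\ref{lem:loc} and $\Gamma\ge0$, it suffices to prove
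\begin{equation}\label{eq:goal}
\int_{\cT\cap\{\Theta\in\cI\}}\sigma^{-1}\,d\Pi_n\le(1+o(1))\,|\cI| .
\end{equation}
Global minimizers of $G_{Bp}$ account for mass one in $Z_nQ_n$, and the others for mass $Z_n-1=O(\tau)$. So the law of $B$ under $Q_n$ is within $O(\tau)$ of $\nu_q$ in total variation, and \eqref{eq:V} gives $|B^\circ-\sqrt{m/q}|\le Cq^{-1/2}$.

On the domain in \eqref{eq:goal}, $B=\Theta\sigma$ implies $|B-B^\circ|\le C(1+V)\sqrt n$. Since $\max\nu_q\asymp\sqrt q$ and $(\log\nu_q)''\ge-Cq$ in this range,
\[
1/(\sigma\nu_q(B))\le Cm^{-1/2}e^{C\tau V^2}.
\]
Let $\mathcal J=[B^\circ-q^{-1/2},B^\circ+q^{-1/2}]$. Within the domain, $B\notin\mathcal J$ forces $V\ge c\tau^{-1/2}$, which also has mass $O(\tau)$. By H\"older's inequality, minimizers that are nonglobal or have $B\notin\mathcal J$ contribute $O(m^{-1/2}\tau^{3/4})=o(|\cI|)$.

\medskip\noindent(b) \textbf{Case (i): the global branch.} The global minimizer of $G_{Bp}$ has norm
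\[
\lambda(B)=\max_{|e|=1}\Bigl(Bp\cdot e+\sum_j|\langle e,\zeta_j\rangle|\Bigr).
\]
This function is convex and $1$-Lipschitz. For almost every $B$ we have $\lambda'=t/B$ and $\sigma=\lambda\lambda'-B$. Let $O$ be the increase of $\lambda'$ over $\mathcal J$. Suppose $B_1<B_2$ are such points of $\mathcal J$, and both minimizers lie in $\cT\cap\{\Theta\in\cI\}$. Then $\sigma_2-\sigma_1\le\lambda(B_2)\,O$, so
\[
B_2-B_1=\Theta_2\sigma_2-\Theta_1\sigma_1\le|\cI|\sigma_1+Cn\,O .
\]
As $\sigma=(1+o(1))\bar R_n$ on $\cT$, \eqref{eq:anch} bounds the remaining part of \eqref{eq:goal} by $(1+o(1))|\cI|+C\,\E O$. By monotonicity, $O$ is at most the difference of the averages of $\lambda'$ over the two intervals of length $q^{-1/2}$ adjacent to $\mathcal J$. On these $\nu_q\ge c\sqrt q$, so
\[
\E O\le CZ_n\E_n|t/B-t^\circ/B^\circ|\le C\sqrt m/n=o(|\cI|).
\]
This proves \eqref{eq:goal}, and hence (i).

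\medskip\noindent(c) \textbf{Case (ii): upper bound.} On $\cT$ we have $B=(1+o(1))\bar t$. Cover this range by $O(\sqrt m)$ intervals of length $q^{-1/2}$. On each, apply Proposition~\ref{prop:Z} with the value $q'$ for which $\sqrt{m/q'}$ is the midpoint. This gives $\Pi_n(\cT)\le\exp(n^{1-\gamma+o(1)})$. Now \eqref{eq:count}, Lemma~\ref{lem:loc} and \eqref{eq:deav}, with $|\cI|=1/n$, yield $\log\E_\theta N\le n^{1-\gamma+o(1)}$. The same holds along every sequence of parameters tending to $\theta$.

\medskip\noindent(d) \textbf{Case (ii): lower bound.} The measure $Q_n$ is invariant under the real group $O(2m)$, acting simultaneously on the $g_j$. Averaging over it replaces $iT$ by a uniform vector of length $|T|$ orthogonal to $e$ and $T$. Hence $\E_n[\Gamma\mathbf 1_\cT]\le C\,\E_n\tr K^{-1}=O(\tau)$. By \eqref{eq:V}, with $Q_n$-probability at least $\frac12$ we have $\cT$, $\Theta\Gamma\le\frac12$ and $|\Theta-\theta|\le Cm^{-1/2}$. So \eqref{eq:count} provides $\theta'$ with
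\[
|\theta'-\theta|\le Cm^{-1/2},\qquad\log\E_{\theta'}N\ge\log Z_n-C\log n=n^{1-\gamma-o(1)}.
\]
Let $L=n^{1-\gamma+\alpha}$, with $0<\alpha<\min(\gamma,1-\gamma)$. By (c), $0\le\log\E N\le L$ on the interval of radius $\sqrt{L/n}$ about $\kappa$. By \eqref{eq:convex}, adding $Cn(\,\cdot-\kappa)^2$ makes this function convex. It is then bounded by $CL$, and so $C\sqrt{nL}$-Lipschitz on the middle half of the interval. Consequently
\[
\log\E_\theta N\ge\log\E_{\theta'}N-C\sqrt{Ln/m}-Cn/m=n^{1-\gamma-o(1)}.
\]
Since $n=m^{1+o(1)}$, this proves (ii).\qed

\begin{corollary}[\textbf{CLT for \textit{arbitrary} local empirical Fr\'echet means}]
In case \textup{(i)} of Theorem~\ref{thm}, let $\hat x_n$ be any measurable selection of a local minimizer of $F_n$, represented with $\langle p,\hat x_n\rangle\ge0$. For fixed $d$ and deterministic orthonormal vectors $a_1,\dots,a_d$ in the complex orthogonal complement of $p$,
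\[
\sqrt n\,\bigl(\langle a_1,\hat x_n\rangle,\dots,\langle a_d,\hat x_n\rangle\bigr)\xrightarrow{\mathcal D}\mathcal{CN}_d\bigl(0,(1+1/\theta)^2I\bigr).
\]
\end{corollary}
\begin{proof}
The component of a local minimizer orthogonal to $p$ has length $\lambda|T|/(nB)$. On $\cT$ this is $(1+1/\theta+o(1))\sqrt{m/n}$. Let $N'$ count the local minimizers for which this length deviates by a fixed relative amount. Lemma~\ref{lem:loc} and \eqref{eq:deav} give $\E N'\to0$. Conditionally on $N=1$, invariance under the unitary maps fixing $p$ makes the direction of that component uniform on the unit sphere of $\C^m$. Any $d$ coordinates of such a direction, multiplied by $\sqrt m$, are asymptotically standard complex Gaussian.
\end{proof}

\noindent\emph{Scope.} Part (ii) of Theorem~\ref{thm} concerns $\E N$. \textit{We do not prove that $N\ge2$ with high probability below the threshold}, and we do not treat $n/n_*\to1$. The argument uses the Gaussian model and the planar geometry. It does not cover three-dimensional landmarks or the Fubini--Study mean on the compact space $\mathbb{CP}^m$.

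\section{Comparison with the cone over $\mathbb{RP}^m$}
The example in \cite{Pal26} is $\mathbb{RP}^2$, whose cut loci are hypersurfaces. The corresponding version of our model is $\R^{m+1}/\{\pm1\}$, with real centered Gaussian data of covariance $I+\theta pp^{\mathsf T}$. As in \cite{Pal26}, write $\operatorname{Hess}F_\mu=A_\mu-2J_\mu$, where $A_\mu$ is the expected pointwise Hessian of $\rho^2$. Direct Gaussian integration gives the following eigenvalues at the population mean, in the directions orthogonal to $p$.
\begin{center}\small
\begin{tabular}{@{}lcc@{}}\toprule
& cone over $\mathbb{CP}^m$ & cone over $\mathbb{RP}^m$\\\midrule
$A_\mu$ & $2\theta/(1+\theta)$ & $2$\\
$2J_\mu$ & $0$ & $2/(1+\theta)$\\
$\operatorname{Hess}F_\mu$ & $2\theta/(1+\theta)$ & $2\theta/(1+\theta)$\\\bottomrule
\end{tabular}
\end{center}
The two population Hessians agree, but in the real model larger samples do not bring $\E N$ close to one.

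\begin{proposition}
In the real model with fixed $\theta>0$, if $n/m\to\infty$, then $\E N\ge(1-o(1))(1+1/\theta)^m$.
\end{proposition}
\begin{proof}
Here $S$ is locally constant in $w$, so $H=I$ and $\Gamma=0$. The proof of Proposition~\ref{prop:count} gives
\[
\int_\cI\E_{\theta'}N\,d\theta'=\E\int_0^\infty\mathbf 1_{\Theta\in\cI}\,(\lambda/B)^m\,\sigma^{-1}\,dt .
\]
We have $\lambda\ge p\cdot w=B(1+1/\Theta)$. Also $\partial_t\Theta\le1/\sigma$, since $\partial_tB\le1$ and $\partial_t\sigma\ge0$. Take $\cI=[\theta,\theta+\varepsilon]$. If $\theta^2R^2>4(1+\theta)|T|^2$, then \eqref{eq:quad} has a solution with $\Theta=\theta$, and $\Theta$ sweeps out $\cI$ as $t$ increases from it to infinity. On this event the inner integral is at least $\varepsilon(1+1/(\theta+\varepsilon))^m$. The event has probability $1-o(1)$, because $R/n$ converges to a positive constant and $\E|T|^2=O(nm)$. Finally let $\varepsilon\downarrow0$ with $m,n$ fixed; $\E_\theta N$ is continuous in $\theta$ since $N\le2^n$.
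\end{proof}

\end{document}
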